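# A Short Proof of the Moment Matching Bound for Multi-Source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng et al. bound the target error of a classifier trained on several source domains by differences of moments between each source and the target. Their proof approximates indicators by continuous functions, approximates these by polynomials, and tracks the coefficients. We make three contributions. First, we replace this argument with a case distinction: either some moment differs and the required constant is a quotient, or no moment differs and the distributions coincide. Second, we obtain the sampling term from one exponential moment, so that the Sauer–Shelah lemma is the only result we quote beyond basic probability. Third, we show that nothing is lost: the additive slack disappears, the sampling term is halved, and the dependence of the constants on the domains is unavoidable.

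## 1. Introduction

Multi-source domain adaptation seeks a classifier for an unlabeled target domain, given labeled samples from several other domains. A common strategy is to align the moments of the domains. In support of it, Peng et al. [9, Theorem 1] bound the target error of a weighted empirical risk minimizer by a weighted sum of cross-moment divergences, together with the usual sampling and joint-error terms.

Their proof has three parts. The first converts disagreement probabilities into moments, using the density of continuous functions in $L^1$, the Weierstrass theorem, and a chain of coefficient estimates. The second is a triangle inequality. The third is a uniform convergence bound, for which the reader is asked to rerun the Vapnik–Chervonenkis argument with a weighted Hoeffding inequality.

In this paper, we first observe that the coefficient estimates are unnecessary. The number of moments and the constant multiplying them are chosen after the domains are fixed. It is therefore enough to find *one* moment that differs, and if there is none, a coin-tossing argument shows that there is no shift to bound. This gives an identity in place of an approximate inequality.

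Secondly, we prove the uniform convergence bound in full, with one symmetrization and one use of Markov's inequality.

Finally, we check that the result has the full strength of the original. Our bound is at most the one produced by the original proof, and two-hypothesis examples show that neither the constant nor the number of moments can be chosen independently of the domains.

## 2. Related Work

**Multi-Source Bounds.** The closest work, apart from [9], is the pairwise $\mathcal H\Delta\mathcal H$ bound of Ben-David et al. [1, Theorem 4], on which [9] is modeled. Our concluding triangle inequality is theirs. Zhang et al. [14] and Konstantinov and Lampert [7] give related bounds for weighted source errors in terms of Rademacher complexity.

**Moment Matching.** Zellinger et al. [12] use the fact that moments determine a compactly supported distribution to justify their central moment discrepancy. Zellinger, Moser and Saminger-Platz [13] describe the bound of [9] as loose, and obtain uniform constants under smoothness and entropy assumptions. Klivans et al. [6] obtain guarantees from low-degree moments for classes with sandwiching polynomials. These last two results require hypotheses absent from [9]. We know of no other proof of the theorem of [9] itself.

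**Classical Tools.** Determinacy of the moment problem on a bounded interval is associated with Hausdorff [5]. The coin-tossing proof goes back to Bernstein [2]; see Feller [4, Chapter VII]. Symmetrization is due to Vapnik and Chervonenkis [11], and bounding a maximum by a sum of exponential moments is a standard device [3, 8]. None of these tools is ours. Our contribution is the observation that determinacy can replace the whole approximation argument, and the short proof that results.

## 3. Moment Bound for Multi-Source DA

We work in the setting of [9]. The input space $\mathcal X\subset\mathbb R^n$ is compact. A domain $\mathcal D=(\mu,f)$ consists of a Borel probability measure on $\mathcal X$ and a Borel labeling function $f:\mathcal X\to\{0,1\}$. There are sources $\mathcal D_j=(\mu_j,f_j)$, $1\le j\le N$, and a target $\mathcal D_T=(\mu_T,f_T)$. The class $\mathcal H$ consists of Borel functions $\mathcal X\to\{0,1\}$ and has VC dimension $d$. Write
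$$
\epsilon_j(h)=\mu_j(h\ne f_j),\qquad \epsilon_T(h)=\mu_T(h\ne f_T),\qquad \lambda_j=\inf_{h\in\mathcal H}\{\epsilon_j(h)+\epsilon_T(h)\},
$$
and let $h_T^*$ minimize $\epsilon_T$ over $\mathcal H$.

The learner receives $m$ independent points. Of these, a set $S_j$ of $\beta_jm\ge1$ points is drawn from $\mu_j$ and labeled by $f_j$, and $\hat\epsilon_j(h)$ denotes the fraction of $S_j$ that $h$ misclassifies. For fixed weights $\alpha_j\ge0$ summing to one, put $\epsilon_\alpha=\sum_j\alpha_j\epsilon_j$ and $\hat\epsilon_\alpha=\sum_j\alpha_j\hat\epsilon_j$.

We adopt two conventions that are usual for VC bounds and implicit in [9]: the suprema over $\mathcal H$ below are measurable, and $1\le d\le 2m$. Appendix B shows that the original statement can fail when $d>2m$.

**Definition 1** ([9], [1])**.** For probability measures $\mu,\mu'$ on $\mathcal X$, let
$$
d_{CM^k}(\mu,\mu')=\sum_{\substack{i_1,\dots,i_n\ge0\\ i_1+\dots+i_n=k}}\left|\int x_1^{i_1}\cdots x_n^{i_n}\,d(\mu-\mu')\right|,
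$$
$$
d_{\mathcal H\Delta\mathcal H}(\mu,\mu')=2\sup_{h,g\in\mathcal H}\big|\mu(h\ne g)-\mu'(h\ne g)\big|.
$$

**Theorem 1.** *For each source $j$ there are an integer $r_j\ge1$ and a constant $a_j\ge0$, determined by $\mathcal H,\mu_j,\mu_T$ alone, with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$, every minimizer $\hat h\in\mathcal H$ of $\hat\epsilon_\alpha$ satisfies*
$$
\epsilon_T(\hat h)\le\epsilon_T(h_T^*)+\frac\eta2+\sum_{j=1}^N\alpha_j\Big(2\lambda_j+a_j\sum_{k=1}^{r_j}d_{CM^k}(\mu_j,\mu_T)\Big),\tag{1}
$$
*where*
$$
\eta=4\sqrt{\Big(\sum_{j=1}^N\frac{\alpha_j^2}{\beta_j}\Big)\frac{2d\big(\log\frac{2m}{d}+1\big)+2\log\frac4\delta}{m}}.
$$

Theorem 1 of [9] is (1) with $\eta+\epsilon$ in place of $\eta/2$, where $\epsilon>0$ is arbitrary and the integers and constants may also depend on $\epsilon$. It follows at once, with $n^j_\epsilon=r_j$ and $a_{n^j_\epsilon}=a_j$.

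The constants of [9] depend on the two distributions, as ours do, because the function approximated there is selected after both are fixed. Appendix B shows that every proof must allow this dependence.

## 4. Conclusion

We have derived the moment bound of [9], in slightly sharper form, from a case distinction, one exponential moment and the triangle inequality. The proof also clarifies the content of the theorem: with our constants, its moment term is exactly the $\mathcal H\Delta\mathcal H$-divergence. Guarantees with constants known in advance require further assumptions, such as those of [6, 13].

## References

[1] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.

[2] S. Bernstein. Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Comm. Soc. Math. Kharkov*, 13:1–2, 1912.

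[3] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[4] W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[5] F. Hausdorff. Momentprobleme für ein endliches Intervall. *Math. Z.*, 16:220–248, 1923.

[6] A. R. Klivans, K. Stavropoulos, and A. Vasilyan. Testable learning with distribution shift. arXiv:2311.15142.

[7] N. Konstantinov and C. H. Lampert. Robust learning from untrusted sources. *ICML*, 2019. arXiv:1901.10310.

[8] P. Massart. Some applications of concentration inequalities to statistics. *Ann. Fac. Sci. Toulouse Math.*, 9:245–303, 2000.

[9] X. Peng, Q. Bai, X. Xia, Z. Huang, K. Saenko, and B. Wang. Moment matching for multi-source domain adaptation. *ICCV*, 2019. arXiv:1812.01754.

[10] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

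[11] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16:264–280, 1971.

[12] W. Zellinger, T. Grubinger, E. Lughofer, T. Natschläger, and S. Saminger-Platz. Central moment discrepancy (CMD) for domain-invariant representation learning. *ICLR*, 2017. arXiv:1702.08811.

[13] W. Zellinger, B. A. Moser, and S. Saminger-Platz. On generalization in moment-based domain adaptation. arXiv:2002.08260.

[14] C. Zhang, L. Zhang, and J. Ye. Generalization bounds for domain adaptation. *NeurIPS*, 2012. arXiv:1304.1574.

## Appendix

Section A contains the complete proof. Section B, which the proof does not use, gives examples showing that the statement cannot be read more strongly.

### A. Proof of Theorem 1

**Lemma 2.** *For any probability measures $\mu,\mu'$ on $\mathcal X$, there are an integer $r\ge1$ and a constant $a\ge0$ such that*
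$$
d_{\mathcal H\Delta\mathcal H}(\mu,\mu')=a\sum_{k=1}^r d_{CM^k}(\mu,\mu').
$$

*Proof.* If $d_{CM^k}(\mu,\mu')>0$ for some $k$, let $r$ be the least such $k$ and take $a=d_{\mathcal H\Delta\mathcal H}(\mu,\mu')/d_{CM^r}(\mu,\mu')$.

Otherwise every polynomial has the same integral under $\mu$ and $\mu'$. We show that $\mu=\mu'$, so that $r=1$ and $a=0$ work. After an affine change of coordinates, which preserves polynomials, assume $\mathcal X\subset[0,1]^n$. Draw $x\sim\mu$. For each coordinate $l$, toss $q$ independent coins of bias $x_l$, and let $y_l$ be the fraction of heads. Given $x$, the probability of each value of $y$ is a polynomial in $x$. Hence $y$ would have the same law had we drawn $x$ from $\mu'$. In both cases $\mathbb E\|y-x\|^2\le n/(4q)$, so as $q\to\infty$ this law converges weakly to both $\mu$ and $\mu'$. Thus $\mu=\mu'$. ∎

For the sampling term we use the Sauer–Shelah lemma (see [10, Chapter 6]): *a class of VC dimension $d\ge1$ produces at most $(eM/d)^d$ distinct labelings of any $M\ge d$ points.*

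**Lemma 3.** *With probability at least $1-\delta$, we have $Z:=\sup_{h\in\mathcal H}|\hat\epsilon_\alpha(h)-\epsilon_\alpha(h)|\le\eta/4$.*

*Proof.* List the sample as $z_1,\dots,z_m$. If $z_i$ is drawn from source $j$, put $w_i=\alpha_j/(\beta_jm)$ and $L_i(h)=|h(z_i)-f_j(z_i)|$. Then $\hat\epsilon_\alpha(h)=\sum_iw_iL_i(h)$, and its mean is $\epsilon_\alpha(h)$. Set
$$
v=\sum_iw_i^2=\frac1m\sum_j\frac{\alpha_j^2}{\beta_j},\qquad K=\Big(\frac{2em}{d}\Big)^d,\qquad\text{so that}\quad \Big(\frac\eta4\Big)^2=2v\log\frac{4K}{\delta}.
$$
Define $L_i'$ in the same way from an independent copy $z_1',\dots,z_m'$ of the sample, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. For $t>0$,
$$
\begin{aligned}
\mathbb E\cosh(tZ)&\le\mathbb E\sup_h\cosh\Big(t\sum_iw_i\big(L_i(h)-L_i'(h)\big)\Big)\\
&=\mathbb E\sup_h\cosh\Big(t\sum_i\sigma_iw_i\big(L_i(h)-L_i'(h)\big)\Big)\;\le\;Ke^{t^2v/2}.
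\end{aligned}
$$
The first step is Jensen's inequality, since $\cosh$ is even and convex. The second holds because exchanging $z_i$ with $z_i'$ preserves the joint law. For the third, fix both samples. By the Sauer–Shelah lemma, the vector $c=(L_i(h)-L_i'(h))_i\in\{-1,0,1\}^m$ takes at most $K$ values as $h$ varies. Bound the supremum by the sum over these values, each of which contributes
$$
\mathbb E_\sigma\cosh\Big(t\sum_i\sigma_iw_ic_i\Big)=\prod_i\cosh(tw_ic_i)\le e^{t^2v/2}.
$$
Since $e^{tZ}\le2\cosh(tZ)$, Markov's inequality with $u=\eta/4$ and $t=u/v$ gives
$$
\mathbb P(Z>u)\le2Ke^{t^2v/2-tu}=2Ke^{-u^2/(2v)}=\delta/2.\qquad∎
$$

*Proof of Theorem 1.* Take $r_j,a_j$ from Lemma 2 applied to $\mu_j,\mu_T$. For $h,g\in\mathcal H$ and any domain $(\mu,f)$, the triangle inequality gives $|\mu(h\ne f)-\mu(h\ne g)|\le\mu(g\ne f)$. Applying this to $\mathcal D_j$ and $\mathcal D_T$,
$$
|\epsilon_j(h)-\epsilon_T(h)|\le\epsilon_j(g)+\epsilon_T(g)+\tfrac12d_{\mathcal H\Delta\mathcal H}(\mu_j,\mu_T).
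$$
Take the infimum over $g$ and average over $j$ with weights $\alpha_j$. By Lemmas 2 and 3, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
$$
|\hat\epsilon_\alpha(h)-\epsilon_T(h)|\le B:=\frac\eta4+\sum_{j=1}^N\alpha_j\Big(\lambda_j+\frac{a_j}2\sum_{k=1}^{r_j}d_{CM^k}(\mu_j,\mu_T)\Big).
$$
On this event,
$$
\epsilon_T(\hat h)\le\hat\epsilon_\alpha(\hat h)+B\le\hat\epsilon_\alpha(h_T^*)+B\le\epsilon_T(h_T^*)+2B,
$$
which is (1). ∎

The proof also recovers the bound with the particular constants of [9]. Those constants are chosen so that, for all $h,g\in\mathcal H$,
$$
|\mu_j(h\ne g)-\mu_T(h\ne g)|\le\frac12a_{n_\epsilon^j}\sum_{k=1}^{n^j_\epsilon}d_{CM^k}(\mu_j,\mu_T)+\frac\epsilon2 .
$$
Our moment term for source $j$ equals twice the supremum of the left side, so it is at most theirs plus $\epsilon$. Hence the right side of (1) never exceeds the right side of the original bound, whichever approximating polynomials are used there.

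### B. Toy Examples

**Dependence on the Domains.** Let $N=1$ and $\mathcal X=[0,1]$, and write $[x]$ for the unit mass at $x$. Fix a Borel set $A\ni1$ and let $\mathcal H=\{0,\mathbf 1_A\}$. Given probability measures $\nu,\nu'$ on $[0,\frac12]$ with $\nu(A)=0$ and $\nu'(A)=1$, put
$$
\mu_1=0.9\,\nu+0.1\,[1],\qquad\mu_T=0.9\,\nu'+0.1\,[1],\qquad f_1=f_T=\mathbf 1_{\{1\}}.
$$
The zero hypothesis has error $0.1$ on both domains, while $\mathbf 1_A$ has source error $0$ and target error $0.9$. Thus $\epsilon_T(h_T^*)=0.1$ and $\lambda_1=0.2$. With probability $1-0.9^m$, the unique empirical minimizer is $\mathbf 1_A$.

Take $\delta=\frac12$ and $\epsilon=0.1$, and fix $m$ so large that $\eta\le0.1$ and $0.9^m<\frac12$. Any pair $(r,a)$ for which the bound of [9] holds must then satisfy
$$
a\sum_{k=1}^rd_{CM^k}(\mu_1,\mu_T)\ge0.9-0.1-0.1-0.1-0.4=0.2.\tag{2}
$$
Now let $A$ be the set of algebraic numbers in $[0,1]$.

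* *The constant.* Take $\nu=[s]$ and $\nu'=[t]$, with $s\in[0,\frac12]$ transcendental and $t\in[0,\frac12]$ algebraic. The sum in (2) is at most $0.9\,|s-t|\sum_{k\ge1}k2^{1-k}=3.6\,|s-t|$. So $a\ge1/(18|s-t|)$, whatever $r$ is. Either point can be held fixed while the other approaches it, so $a$ must depend on both domains.
* *The number of moments.* Given $r$, take $\nu$ uniform on $[0,\frac12]$, and let $\nu'$ be its $r$-point Gauss–Legendre quadrature. The nodes are algebraic, the weights are positive, and the moments agree up to order $2r-1$. The sum in (2) vanishes, so no $a$ works, and $r$ must depend on the target. Exchanging $\nu$ with $\nu'$ and replacing $A$ by $([0,1]\setminus A)\cup\{1\}$ shows that it must also depend on the source.

**The Condition $d\le2m$.** Let $\mathcal X$ have seven points and let $\mathcal H$ contain all labelings, so that $d=7$. Let the source and the target both be uniform with label $0$. For $m=1$ and $\delta=4(2e/7)^7\approx0.68$, we have $\eta=0$, and the right side of the bound of [9] reduces to $\epsilon$. The empirical minimizer that labels every unseen point $1$ always has target error $6/7$, so that bound fails for $\epsilon<6/7$.
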